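# Sharp Learning Bounds and a Stability Threshold for Transductive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortes, Mohri, Pechyony and Rastogi bounded the test error of a $\beta$-stable transductive algorithm by its training error, a sampling term and a stability term. This paper shows that, to first order, the stability term can be deleted throughout the range of $\beta$ in which their bound is non-trivial. In that range the worst stable algorithm has the same generalization gap as the worst fixed hypothesis, leading constant included. We locate within a factor of two the value of $\beta$ at which this ceases to hold. When only the spread of the mean costs is bounded there is no such threshold, and we determine the exact leading constants of both terms. The results hold for every ratio of training to test points.

## 1 Introduction

In transductive inference (Vapnik, 1998), a learner sees a finite set of points, receives the labels of a random subset of size $m$, and predicts the other $u$ labels. Stability bounds for this problem were given by El-Yaniv and Pechyony (2006) for classification and by Cortes et al. (2009) for regression. For costs in $[0,M]$ and confidence $1-\delta$, write

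$$
n=\frac{mu}{m+u},\qquad p=\ln\frac1\delta,\qquad \epsilon_0=M\sqrt{\frac p{2n}},\qquad \beta_*=\frac{M}{\sqrt{8np}} .
$$

The main theorem of Cortes et al. (2009, Theorem 8, with $M=B^2$) states that a $\beta$-stable algorithm satisfies, with probability at least $1-\delta$,

$$
R(h)-\widehat R(h)\le \beta+\Big(2\beta+\frac Mn\Big)\sqrt{\frac{\alpha p}2}, \tag{1}
$$

where $n\le\alpha\le n+1$. The right side is about $\epsilon_0+M\beta/(2\beta_*)$. It exceeds the trivial bound $M$ once $\beta\ge2\beta_*$.

The inductive counterpart of (1), due to Bousquet and Elisseeff (2002), was improved by Feldman and Vondrák (2018, 2019) and by Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026a) removed the last logarithm of the sample size and obtained the bound $e\,[33\beta(p+2)+M\sqrt{2(p+2)/m}\,]$. The order $\beta p+M\sqrt{p/m}$ is optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b). Bounds that are tight only up to constants, however, cannot tell whether both terms must be paid at the same time.

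We show that they need not be. Let $Q$ be the best possible right side in (1), and define

$$
\Psi(b)=\begin{cases}\epsilon_0,& b\le\beta_*,\\[2pt] bp+\dfrac{M^2}{8nb},& b>\beta_* .\end{cases}
$$

Our main result is that, as $p\to\infty$ and $p/n\to0$,

$$
(1-o(1))\,\Psi(\beta/4)\ \le\ Q\ \le\ (1+o(1))\,\Psi(\beta/2), \tag{2}
$$

where the lower bound assumes $\beta p=o(M)$. In particular,

$$
Q=(1+o(1))\,\epsilon_0\qquad\text{whenever }\beta\le2\beta_* .
$$

This determines $Q$ wherever (1) is informative. No bound of the usual form $a\epsilon_0+b\beta p$ implies it, whatever its constants. Indeed, (2) forces $a\ge1$ and $b\ge1/4$, so such a bound is at least $\frac54\epsilon_0$ at $\beta=2\beta_*$. For larger $\beta$, the two sides of (2) differ by a factor of at most two, which we do not close.

Section 2 fixes the notation. Section 3 proves two exponential inequalities for stable functions of a random partition. We generate the partition from continuous random keys, translate the keys by the cost vector, and bound the overlap of the translated regions. The argument is modeled on the Gaussian change of variables of Ramer (1974). The overlap counts fixed points of a random map. Such a count was used by Nguyen-Cung and Nguyen (2026a), who bounded it on the discrete cube through a factorial moment, and theirs is the closest earlier work.

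Section 4 derives the upper bound in (2) and a finite-sample bound with explicit constants. It also proves the bound $(1+o(1))(\epsilon_0+\beta p)$ when only the spread of the mean costs is at most $M$. Section 5 shows that both constants in this last bound are exact, and proves the lower bound in (2).

## 2 Definitions

### 2.1 Transductive set-up

We identify the full sample with $X=\{1,\dots,N\}$, where $N=m+u$ and $m,u\ge1$. The training set $S$ is a uniformly random $m$-subset of $X$, and $T=X\setminus S$. A deterministic algorithm returns a hypothesis $h_S$, whose cost at the point $i$ is $c_i(S)$.

For $f\in\mathbb R^N$, let $\langle f\rangle_A$ be the average of $f$ over $A$, and let $f_+$ and $f_-$ be its positive and negative parts. Put

$$
\Gamma_S(f)=\langle f\rangle_T-\langle f\rangle_S,\qquad \phi(S)=\Gamma_S(c(S))=R(h_S)-\widehat R(h_S).
$$

Our upper bounds hold for any cost function. Every non-negative map $c$ arises from the square loss, with zero labels and predictions $\sqrt{c_i(S)}$, so our lower bounds hold for regression.

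### 2.2 Stability and the worst-case gap

Let $d(S,S')=|S\setminus S'|$.

**Definition 1 (Cost stability).** A map $S\mapsto c(S)\in\mathbb R^N$ is *$\beta$-stable* if $\|c(S)-c(S')\|_\infty\le\beta\,d(S,S')$ for all $S,S'$.

It suffices to check the case $d(S,S')=1$, so this is the cost stability of Cortes et al. (2009).

We define $Q$ as the least $t$ such that $\Pr[\phi>t]\le\delta$ for every $\beta$-stable $c$ with entries in $[0,M]$. We define $\overline Q$ in the same way for the larger class of non-negative $\beta$-stable maps with $\max_i\mathbb E c_i-\min_i\mathbb Ec_i\le M$.

Asymptotic statements refer to an arbitrary sequence of parameters with $p\to\infty$ and $p/n\to0$. The values of $M>0$, $\beta\ge0$ and $m/u$ may vary freely along the sequence.

## 3 Concentration bounds for sampling without replacement

We use the following bounded-differences inequality.

**Theorem 2 (Cortes et al., 2009, Theorem 5).** *If a real function $\psi$ satisfies $|\psi(S)-\psi(S')|\le b\,d(S,S')$, then for all $t>0$,*

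$$
\Pr[\psi-\mathbb E\psi\ge t]\le \exp\Big(-\frac{2t^2}{\alpha b^2}\Big),\qquad \alpha=\frac{mu}{N-1/2}\cdot\frac1{1-1/(2\max\{m,u\})}.
$$

Since $\max\{m,u\}\ge N/2$ and $n\le N/4$, we have $0\le\alpha-n\le\frac{N(3N-1)}{4(2N-1)(N-1)}\le1$.

We also use the inequality of Harris (1960): if an event $G$ is increasing in a finite family of independent real variables, and $Z\ge0$ is decreasing in them, then $\mathbb E[Z1_G]\le\mathbb E[Z]\Pr[G]$.

### 3.1 A change of measure

Let $\Omega$ be $\mathbb R^N$ modulo the constant vectors, with Lebesgue measure. Each $\Gamma_S$ is well defined on $\Omega$. Fix $\lambda>0$ and draw a vector of *keys* $s\in\Omega$ from the law $\nu$ with density proportional to

$$
e^{-\lambda\Lambda(s)},\qquad \Lambda(s)=\max_{S}\Gamma_S(s).
$$

Densities of this type appear in the $K$-norm mechanism of Hardt and Talwar (2010).

Let $S$ consist of the $m$ points with the smallest keys. By symmetry, $S$ is uniform. The cone $C_S=\{s:\max_{i\in S}s_i<\min_{j\in T}s_j\}$ produces the set $S$, and $\Lambda=\Gamma_S$ on $C_S$. We write $s_{(1)}\le\dots\le s_{(N)}$ for the sorted keys, and we *normalize* $s$ so that $s_{(m)}=0$.

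**Lemma 3.** *(a) The spacings $s_{(r+1)}-s_{(r)}$ are independent exponential variables with rates $\lambda\min\{r/m,(N-r)/u\}\le\lambda$. They are independent of the ranking of the points.*

*(b) Given $S$, the keys in $T$ are i.i.d. exponential with rate $\lambda/u$, and are independent of the keys in $S$. One uniformly chosen point of $S$ has key $0$. At the other points of $S$, the values $-s_i$ are i.i.d. exponential with rate $\lambda/m$.*

**Proof.** Writing the sorted keys as sums of spacings gives

$$
\Lambda(s)=\sum_{r=1}^{N-1}\min\Big\{\frac rm,\frac{N-r}u\Big\}\,\big(s_{(r+1)}-s_{(r)}\big).
$$

The density therefore factorizes in the same way for every ranking, which proves (a). The successive spacings of $k$ i.i.d. exponential variables of rate $a$, starting from $0$, are independent with rates $ka,(k-1)a,\dots,a$ (Rényi, 1953). Applying this on each side of $s_{(m)}$ gives (b). ∎

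The next lemma is a form of the classical ballot theorem (Takács, 1967).

**Lemma 4.** *If $E_1,E_2,\dots$ are i.i.d. exponential with rate $1$ and $0\le a<1$, then*
$$\Pr[E_1+\dots+E_j>aj\text{ for all }j\ge1]\ge1-a.$$

**Proof.** Let $P$ be the Poisson process with these interarrival times. If the event fails, then $P(aj)/j\ge1$ for some $j$. The averages $P(aj)/j$ form a non-negative reverse martingale with mean $a$. By Doob's maximal inequality, the probability of failure is at most $a$. ∎

Fix a map $c$ and any real function $y=y(S)$. With $c=c(S)$, define

$$
V=\langle (c-y)_+^2\rangle_T+\langle (y-c)_+^2\rangle_S,\qquad U=\langle (y-c)_+\rangle_S,\qquad \Pi=\frac{\lambda V}{2n}+\frac Un .
$$

**Lemma 5.** *Let $G$ be an event of positive probability that depends only on the spacings and is increasing in them. Let $\varepsilon\ge0$. For each $S$, let $G_S\subseteq G\cap C_S$ satisfy $\Pr[G_S\mid S]\ge\Pr[G]/(1+\varepsilon)$. If no point of $\Omega$ lies in more than $D$ of the sets $G_S-c(S)$, then*

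$$
\mathbb E\exp\big(\lambda\phi-(1+\varepsilon)\lambda\Pi\big)\le\frac{(1+\varepsilon)D}{\Pr[G]} .
$$

**Proof.** Fix $S$. For $s\in C_S$, put $x=s-c(S)$ and $\Delta=\Lambda(x)-\Gamma_S(x)\ge0$. Then

$$
\Lambda(x)=\Lambda(s)-\phi(S)+\Delta. \tag{3}
$$

For every real $t$, we have $\Lambda(x)\le\sum_{i\in X}[(x_i-t)_+/u+(t-x_i)_+/m]$. Take $t=-y$, subtract $\Gamma_S(x)=\Gamma_S(x-t)$, and use $1/m+1/u=1/n$. This gives

$$
\Delta\le\overline\Delta:=\frac1n\Big[\sum_{j\in T}(c_j-y-|s_j|)_++\sum_{i\in S}(y-c_i-|s_i|)_+\Big].
$$

An exponential variable $A$ of rate $b$ satisfies $\mathbb E(a-A)_+\le ba_+^2/2$. Lemma 3(b) thus yields $\mathbb E[\overline\Delta\mid S]\le\Pi$, where the term $U/n$ comes from the point with key $0$.

Given the ranking, $\overline\Delta$ is decreasing in the spacings. Applying the Harris inequality and then averaging over rankings gives $\mathbb E[\overline\Delta\,1_G\mid S]\le\Pi\Pr[G]$. Hence $\mathbb E[\Delta\mid G_S]\le(1+\varepsilon)\Pi$. By (3) and Jensen's inequality,

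$$
\nu\big(G_S-c(S)\big)=\mathbb E\big[1_{G_S}e^{\lambda\phi(S)-\lambda\Delta}\big]\ge\binom Nm^{-1}\frac{\Pr[G]}{1+\varepsilon}\,e^{\lambda\phi(S)-(1+\varepsilon)\lambda\Pi(S)} .
$$

The left sides sum over $S$ to at most $D$. ∎

### 3.2 Concentration bound with explicit constants

**Theorem 6.** *Let $c$ be $\beta$-stable and let $\kappa=\lambda\beta<1$. Then*

$$
\mathbb E\exp(\lambda\phi-\lambda\Pi)\le\frac{e^{\kappa}}{1-\kappa}.
$$

**Proof.** Let $G$ be the event that $s_{(m+k)}-s_{(m-k+1)}>2\beta k$ for all $1\le k\le\min\{m,u\}$. Let $G_S=G\cap C_S$.

List the spacings outward from the central one, alternating sides. By Lemma 3(a), there are i.i.d. exponential variables $E_j$ of rate $1$ such that $\lambda(s_{(m+k)}-s_{(m-k+1)})\ge E_1+\dots+E_{2k-1}$ for all $k$. So $G$ holds if $E_1+\dots+E_j>\kappa(j+1)$ for all $j$. Given $E_1>\kappa$, the variable $E_1-\kappa$ is again exponential. Lemma 4 therefore gives $\Pr[G]\ge e^{-\kappa}(1-\kappa)$.

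We claim that the sets $G_S-c(S)$ are disjoint. Otherwise there are $s\in G_S$ and $S'$ with $k=d(S,S')\ge1$ such that $s'=s-c(S)+c(S')\in C_{S'}$. Some $i\in S\setminus S'$ has $s_i\le s_{(m-k+1)}$, and some $j\in S'\setminus S$ has $s_j\ge s_{(m+k)}$. By stability,
$$s'_j-s'_i\ge s_j-s_i-2\beta k>0.$$
This contradicts $j\in S'$ and $i\notin S'$. Lemma 5 now applies with $D=1$ and $\varepsilon=0$. ∎

### 3.3 Doubling the range of the concentration bound

To cover the whole range of (1), we need to allow every $\lambda\beta<2$. We no longer ask the translated regions to be disjoint, and bound their overlap by a constant instead.

In this subsection $c$ is $1$-stable and $\lambda\in(0,2)$ is fixed. Choose $\tau\in(1/2,1/\lambda)$ and set

$$
\omega=\frac{4-2/\tau}{12},\qquad\theta=\frac{2-\lambda}{20},\qquad\gamma=\frac{\omega\theta}9 .
$$

Call a vector $z$ *sparse* if $|\{i:|z_i|\le a\}|\le1+2a/\tau$ for all $a\ge0$. Let $G$ be the event that the normalized key vector is sparse. This event is increasing in the spacings, and it holds if $|s_{(m\pm j)}|>\tau j$ for all admissible $j\ge1$. Lemmas 3(a) and 4, applied on each side of $s_{(m)}$, give

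$$
\Pr[G]\ge(1-\lambda\tau)^2. \tag{4}
$$

The following covering lemma rests on the double counting of Plotkin (1960).

**Lemma 7.** *There is a constant $L$, depending only on $\lambda$, with the following property. Let $D\ge1/\gamma$, $I\subseteq X$ and $x\in\mathbb R^I$. Let $\mathcal P$ be a family of pairs $(S',t)$, each consisting of an $m$-set and a real number, such that:*

1. *for each pair, $z=x+c(S')|_I+t$ is sparse, $S'\cap I=\{i\in I:z_i\le0\}$, and $|S'\setminus I|\le\gamma D$;*
2. *any two pairs $(S',t)$ and $(S'',t')$ satisfy $d(S',S'')\le2D$ and $|t-t'|\le2D$.*

*Then $\mathcal P$ splits into at most $L$ classes, within each of which $d(S',S'')+|t-t'|\le\theta D$.*

**Proof.** Split $\mathcal P$ into at most $2/\gamma+1$ groups in which $|t-t'|\le\gamma D$, and work inside one group. Use the pseudometric $d_I=\frac12|(S'\triangle S'')\cap I|$. We have $d\le d_I+\gamma D$, so the vectors of two pairs satisfy $\|z-z'\|_\infty\le d_I+2\gamma D$.

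Consider a ball of radius $r\ge\theta D/4$ whose center has vector $z$. On $I$, the set of any member agrees with that of the center outside $W=\{i\in I:|z_i|\le r+2\gamma D\}$. By sparsity,

$$
|W|\le1+(4-12\omega)(r+2\gamma D)\le(4-12\omega)r+9\gamma D\le(4-8\omega)r .
$$

Suppose $q$ members of the ball are at pairwise distance more than $(1-\omega)r$. Each point of $W$ separates at most $q^2/2$ ordered pairs of them. Hence

$$
q(q-1)\cdot2(1-\omega)r\le\frac{q^2}2\,(4-8\omega)r,
$$

which gives $q\le1/\omega$. Taking a maximal such subset, we cover the ball by at most $1/\omega$ balls of radius $(1-\omega)r$ centered in the group.

Start from $r=2D$ and repeat until the radius is below $\theta D/4$. The number of rounds depends only on $\lambda$. In each final ball, $d+|t-t'|\le\theta D/2+2\gamma D\le\theta D$. ∎

Fix $S$ and a normalized $s\in C_S$. A *rival* of $s$ is a pair $(S',t)$, where $S'\ne S$ is an $m$-set, such that $s'=s-c(S)+c(S')+t$ is sparse and $S'=\{i:s_i'\le0\}$. Its *distance* is $k=d(S,S')$, and its *shift* is

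$$
w=s-s'=c(S)-c(S')-t .
$$

The shift is positive on $S'\setminus S$ and negative on $S\setminus S'$. It follows that $|t|<k$ and $\|w\|_\infty\le2k$.

The $k$ points of $S'\cap T$ are exactly the points $j\in T$ with $s_j\le w_j$. If $w$ were fixed in advance, their expected number would be at most $\lambda\langle w_+\rangle_T$. The next lemma shows that this estimate nearly holds for all distant rivals, although they depend on $s$.

**Lemma 8.** *For every $\eta>0$ there is $k_0\ge16/\gamma$, depending only on $\lambda$ and $\eta$, such that the following holds. Given $S$, with probability at least $1-\eta$, every rival at a distance $k\ge k_0$ satisfies*

$$
(1-5\theta)k\le\lambda\langle w_+\rangle_T. \tag{5}
$$

**Proof.** We may assume $u\ge k_0$, since otherwise there is no such rival. Partition $T$ into $b=\lceil16/\gamma\rceil$ blocks of size at most $\gamma u/8$. Fix a block $J$ and a distance $k\ge k_0$. Below, $a>0$ is a constant depending only on $\lambda$.

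By Lemma 3(b), the number of $j\in J$ with $s_j\le2k$ is binomial with mean at most $\gamma k/2$. By the Chernoff bound, it exceeds $\gamma k$ with probability at most $e^{-ak}$. Outside this event, every rival at distance $k$ has $|S'\cap J|\le\gamma k$.

Now condition on the keys in $I=X\setminus J$, and put $x=(s-c(S))|_I$ and $D=k$. Let $\mathcal P$ consist of all pairs with $d(S,S')=k$ and $|t|\le k$ that satisfy condition 1 of Lemma 7. This family does not depend on the keys in $J$. It contains every rival at distance $k$ with $|S'\cap J|\le\gamma k$.

Choose one pair from each class given by Lemma 7. This yields at most $L$ vectors $w^\ell$, fixed by the conditioning, with $\|w^\ell\|_\infty\le 2k$. The shift of every pair in $\mathcal P$ is within $\theta k$ of one of them in the supremum norm.

For each $\ell$, the count $|\{j\in J:s_j\le w^\ell_j+\theta k\}|$ is a sum of independent Bernoulli variables. Its mean is at most
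$$\mu_\ell=\frac\lambda u\sum_{j\in J}(w_j^\ell+\theta k)_+\le6k.$$
It exceeds $\mu_\ell+\theta k/b$ with probability at most $e^{-ak}$. Therefore, except with probability $(L+1)e^{-ak}$, every rival at distance $k$ satisfies

$$
|S'\cap J|\le\frac\lambda u\sum_{j\in J}(w_j+2\theta k)_++\frac{\theta k}b .
$$

Summing over the blocks and using $\lambda<2$ gives (5). The total probability of failure is at most $b(L+1)\sum_{k\ge k_0}e^{-ak}$, which is below $\eta$ for large $k_0$. ∎

We now return to a general stability coefficient.

**Theorem 9.** *For every $\kappa\in(0,2)$ and $\varepsilon>0$ there is a constant $A(\kappa,\varepsilon)$ such that, for all $m$ and $u$, every $\beta$-stable $c$, and every $\lambda>0$ with $\lambda\beta\le\kappa$,*

$$
\mathbb E\exp\big(\lambda\phi-(1+\varepsilon)\lambda\Pi\big)\le A(\kappa,\varepsilon).
$$

**Proof.** After increasing $\beta$ and rescaling $c$ and $y$, we may assume $\beta=1$ and $\lambda=\kappa$. Take $k_0$ from Lemma 8 with $\eta=\frac{\varepsilon}{1+\varepsilon}(1-\lambda\tau)^2$. Let $G_S$ be the set of $s\in G\cap C_S$ for which every rival at distance at least $k_0$ satisfies (5). This set is semialgebraic, hence measurable. By (4), $\Pr[G_S\mid S]\ge\Pr[G]/(1+\varepsilon)$.

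By Lemma 5, it remains to bound the size of $\mathcal F=\{S:x+c(S)\in G_S\}$ for a fixed $x$. Let $S,S'\in\mathcal F$ be at distance $k\ge1$. Let $s$ and $s'$ be the normalizations of $x+c(S)$ and $x+c(S')$. Each gives a rival of the other, with shifts $w=s-s'$ and $-w$.

Suppose that $k_0\le k\le\theta u$. The test sets $T$ and $T'$ differ by $k$ exchanges, so
$$\langle w_-\rangle_{T'}\le\langle w_-\rangle_T+2k^2/u\le\langle w_-\rangle_T+2\theta k.$$
Applying (5) to both $s$ and $s'$ gives

$$
(1-9\theta)k\le\lambda\min\{\langle w_+\rangle_T,\langle w_-\rangle_T\}.
$$

The entries of $w$ lie in an interval $[-a_-,a_+]$ with $a_\pm>0$ and $a_-+a_+=2k$. Thus $w_+/a_++w_-/a_-\le1$ at every point, and the minimum above is at most $a_+a_-/(a_++a_-)\le k/2$. We obtain $1-9\theta\le\lambda/2$, which contradicts the choice of $\theta$.

So every distance in $\mathcal F$ is either below $k_0$ or above $\theta u$. If $u\ge k_0$, apply Lemma 7 with $I=X$ and $D=u$, pairing each set with its normalizing constant. Two such constants differ by at most the distance between the sets, so condition 2 holds. This splits $\mathcal F$ into at most $L$ classes of diameter at most $\theta u$, and hence of diameter below $k_0$. If $u<k_0$, then $\mathcal F$ itself has diameter below $k_0$.

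Finally, let $S$ belong to a class of diameter below $k_0$, and let $s$ be its normalized key vector. Every member of the class agrees with $S$ outside $\{i:|s_i|\le2k_0\}$. By sparsity, this set has at most $1+8k_0$ points. Hence $|\mathcal F|\le L\,2^{1+8k_0}$. ∎

## 4 Transductive stability bounds

### 4.1 Bounded costs

**Theorem 10.** *Let $h$ be the hypothesis returned by a $\beta$-stable algorithm with costs in $[0,M]$.*

*(a) If $0<p<8n$, then with probability at least $1-\delta$,*

$$
R(h)\le\widehat R(h)+\frac{\Psi(\beta)+\beta\,(3+\ln(1+p))+M/(2n)}{1-\sqrt{p/(8n)}} .
$$

*(b) With probability at least $1-\delta$, and with an error term that does not depend on the algorithm,*

$$
R(h)\le\widehat R(h)+(1+o(1))\,\Psi(\beta/2).
$$

**Proof.** Take $y=M/2$. For $t\in[0,M]$, convexity gives $(t-y)_+^2\le Mt/4$ and $(y-t)_+^2\le M(M-t)/4$. Hence $V\le M(M+\phi)/4$, and clearly $U\le M/2$.

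Note that $M^2/(8n)=p\beta_*^2$. Also, $\Psi(b)=p(b'+\beta_*^2/b')$ with $b'=\max\{b,\beta_*\}$.

Suppose that $\mathbb E\exp(\lambda\phi-(1+\varepsilon)\lambda\Pi)\le A$ for some $\lambda\le1/\beta_*$. Then $\lambda M/(8n)\le\sqrt{p/(8n)}$. By Markov's inequality, with probability at least $1-\delta$, either $\phi\le0$ or

$$
\Big(1-(1+\varepsilon)\sqrt{\tfrac p{8n}}\Big)\,\phi\le\frac{p+\ln A}\lambda+(1+\varepsilon)\Big(\lambda p\beta_*^2+\frac M{2n}\Big). \tag{6}
$$

For (a), use Theorem 6, so that $\varepsilon=0$, with $1/\lambda=\max\{\beta,\beta_*\}+\beta/p$. Then $p/\lambda+\lambda p\beta_*^2\le\Psi(\beta)+\beta$ and $\kappa=\lambda\beta\le p/(p+1)$. If $\beta=0$, then $A=1$. Otherwise, since $\kappa^{-1}\ln\frac1{1-\kappa}$ is increasing,

$$
\frac{\ln A}\lambda=\beta\Big(1+\frac1\kappa\ln\frac1{1-\kappa}\Big)\le\beta\Big(1+\big(1+\tfrac1p\big)\ln(1+p)\Big)\le\beta\,(2+\ln(1+p)).
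$$

Substituting in (6) proves (a).

For (b), fix $\kappa\in(0,2)$ and $\varepsilon>0$, and use Theorem 9 with $1/\lambda=\max\{\beta/\kappa,\beta_*\}$. Then
$$p/\lambda+\lambda p\beta_*^2=\Psi(\beta/\kappa)\le(2/\kappa)\,\Psi(\beta/2).$$
Moreover, $\ln A=o(p)$ and $M/n=o(\epsilon_0)$. So (6) gives $\limsup Q/\Psi(\beta/2)\le2(1+\varepsilon)/\kappa$. Let $\kappa\to2$ and $\varepsilon\to0$. ∎

### 4.2 Unbounded costs

Theorems 6 and 9 do not require a bound on the costs. To exploit this, we split the cost into its mean and a centered part, as Nguyen-Cung and Nguyen (2026a,b) do in the inductive setting. The centered part needs a sharp estimate of $V$.

**Lemma 11.** *Let $g$ be $1$-stable with $\mathbb Eg_i=0$ for all $i$. With probability at least $1-4e^{-p}$,*

$$
\langle g_+^2\rangle_T+\langle g_-^2\rangle_S\le(1+o(1))\,\frac{np}2 .
$$

**Proof.** Theorem 2 gives $\Pr[g_i^2\ge(n+1)t/2]\le2e^{-t}$. With $a=p/(p+1)$, integration yields $\mathbb E\exp(2ag_i^2/(n+1))\le2(p+1)$. By Jensen's inequality, the same holds with $\langle g^2\rangle_X$ in place of $g_i^2$. By Markov's inequality, $\langle g^2\rangle_X\le(1+o(1))np/2$ except with probability $e^{-p}$.

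It remains to compare averages over $S$ and $T$ with averages over $X$. Let $K=1+\sqrt{(n+1)p}$ and $\xi_i=g_i^2\,1\{|g_i|>K\}$. At most one random exchange turns a uniform $S$ into a uniform set conditioned to contain $i$, and likewise into one conditioned to omit $i$. So $\mathbb E[\xi_i\mid i\in S]$ and $\mathbb E[\xi_i\mid i\in T]$ are both at most

$$
\mathbb E\big[(|g_i|+1)^2\,1\{|g_i|>K-1\}\big]\le\big(\mathbb E(|g_i|+1)^4\big)^{1/2}\,(2e^{-2p})^{1/2}=O(ne^{-p}).
$$

Averaging over $i$ and applying Markov's inequality, we get $\langle\xi\rangle_S+\langle\xi\rangle_T=O(n)$ except with probability $e^{-p}$.

The maps $f^\pm=\min\{g_\pm,K\}^2$ are $2K$-stable, with entries in $[0,K^2]$. Apply Theorem 10(a) to $f^+$ and to $K^2-f^-$. Except with probability $2e^{-p}$, both $\Gamma_S(f^+)$ and $-\Gamma_S(f^-)$ are at most $O(Kp+K^2\sqrt{p/n})=o(np)$. Finally,

$$
\langle f^+\rangle_T+\langle f^-\rangle_S=\langle f^++f^-\rangle_X+\frac mN\Gamma_S(f^+)-\frac uN\Gamma_S(f^-).
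$$

The lemma follows from $g_\pm^2\le f^\pm+\xi$ and $f^++f^-\le g^2$. ∎

**Theorem 12.** *Let $h$ be the hypothesis returned by a $\beta$-stable algorithm with $\max_i\mathbb Ec_i-\min_i\mathbb Ec_i\le M$. With probability at least $1-\delta$, and with an error term that does not depend on the algorithm,*

$$
R(h)\le\widehat R(h)+(1+o(1))\,(\epsilon_0+\beta p).
$$

**Proof.** One exchange changes $\Gamma_S(\mathbb Ec)$ by at most $M/n$, and this quantity has mean zero. By Theorem 2, it is at most $\frac Mn\sqrt{\alpha p/2}=(1+o(1))\epsilon_0$ except with probability $e^{-p}$. This settles the case $\beta=0$.

For $\beta>0$, write $c=\mathbb Ec+\beta g$. Apply Theorem 9 to $g$, with $y=0$ and with fixed $\lambda\in(0,2)$ and $\varepsilon>0$. Use Markov's inequality, Lemma 11 and $U\le\sqrt V$. Except with probability $5e^{-p}$,

$$
\Gamma_S(g)\le\frac{p+\ln A(\lambda,\varepsilon)}\lambda+(1+\varepsilon)\Pi\le p\Big(\frac1\lambda+(1+\varepsilon)\frac\lambda4+o(1)\Big).
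$$

The coefficient $1/\lambda+(1+\varepsilon)\lambda/4$ tends to $1$ as $\lambda\to2$ and $\varepsilon\to0$. Running the argument with $p+\ln6$ in place of $p$ completes the proof. ∎

### 4.3 Application

**Graph Laplacian regularization.** For this algorithm, Cortes et al. (2009, Theorem 19) obtain $\beta\le aM/m$ with $a=4C\min\{1/\lambda_2,\rho_G\}$. Here $C$ is the trade-off parameter, $\lambda_2$ the second smallest eigenvalue of the Laplacian, and $\rho_G$ the diameter of the graph. When $m=u$, the bound (1) is asymptotic to $(1+a)\epsilon_0$. Theorem 10 gives $(1+o(1))\epsilon_0$ for all $a\le\sqrt{m/p}$.

**Induction.** Consider a symmetric inductive algorithm with loss in $[0,M]$. Assume that replacing one of its $m$ i.i.d. training points changes the loss at any point by at most $\beta$. Add $u$ independent test points. By exchangeability, (6) holds for the resulting split. As $u\to\infty$, the test error converges almost surely to the risk, and $n\to m$. The constant $A$ does not depend on $u$ in (b) and converges in (a), so (6) passes to the limit by Fatou's lemma.

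Both parts of Theorem 10 therefore hold with $n=m$. For symmetric algorithms, this sharpens the inductive bounds quoted in the introduction.

## 5 Lower bounds

The first construction below is the quadratic example of Bousquet et al. (2020), adapted to random partitions. The second uses rare random features with a ramp, an idea of Dewasurendra (2026). We tune it to obtain the constant $1/4$ and the location of the threshold.

**Theorem 13.** *(a) $\overline Q\ge(1-o(1))(\epsilon_0+\beta p)$ and $Q\ge(1-o(1))\epsilon_0$.*

*(b) If $\beta p=o(M)$, then $Q\ge(1-o(1))\Psi(\beta/4)$.*

**Proof.** For $v\in\{-1,1\}^N$, let $Y_v(S)=\sqrt n\,\Gamma_S(v)$. As a function of $S$, it has mean zero and changes by at most $2/\sqrt n$ under one exchange.

For fixed $S$ and uniform $v$, the variable $Y_v(S)$ is a weighted sum of independent signs, and its law does not depend on $S$. Its variance is $1$, and its weights are at most $1/\sqrt n$ in absolute value. Hence $\ln\mathbb E_ve^{tY_v}=t^2/2+O(t^4/n)$. By the Gärtner–Ellis theorem, $q(z)=\Pr_v[Y_v>z]$ satisfies the moderate deviation estimate

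$$
\ln q(z)=-(1+o(1))\,z^2/2\qquad\text{when }z\to\infty\text{ and }z=o(\sqrt n). \tag{7}
$$

Fix $\varepsilon\in(0,1/2)$. It suffices to prove each bound up to a factor that tends to $1$ as $\varepsilon\to0$.

(a) Let $z=(1-\varepsilon)\sqrt{2p}$. By (7), eventually $q(z)>\delta$. By averaging, some $v$ has $\Pr_S[Y_v>z]>\delta$. Define

$$
c_i(S)=c_0+\tfrac12\big(M+\beta\sqrt n\,Y_v(S)\big)v_i,
$$

with $c_0$ large enough to make all costs non-negative. This map is $\beta$-stable, and its means are $c_0\pm M/2$. When $Y_v>z$,

$$
\phi=\frac{MY_v}{2\sqrt n}+\frac\beta2Y_v^2>(1-\varepsilon)^2(\epsilon_0+\beta p).
$$

The fixed cost vector $M(1+v)/2$ gives the bound on $Q$ in the same way.

(b) Let $\rho=\beta/(4\beta_*)$. For $\rho\ge1$ we have $\Psi(\beta/4)=\epsilon_0(\rho+1/\rho)/2$. If $(1-\varepsilon)\rho\le1$, then $\Psi(\beta/4)\le\epsilon_0/(1-\varepsilon)$, and (a) suffices. Otherwise, put

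$$
a=\frac{\sqrt{2p}}\rho,\qquad r_0=\sqrt{\frac p2}\Big((1-\varepsilon)\rho-\frac1\rho\Big),\qquad \ell=\Big\lceil\frac{\varepsilon r_0}a\Big\rceil .
$$

Then $r_0\ge\varepsilon\sqrt{p/2}$ and $a(r_0+a/2)=(1-\varepsilon)p$. Also, $\varepsilon r_0\le\ell a\le\varepsilon r_0+a$, and $r_0+\ell a=O(\sqrt n\,\beta p/M)=o(\sqrt n)$. So (7) gives

$$
\frac1\ell\ln\frac{q(r_0)}{q(r_0+\ell a)}=(1+o(1))\,a\Big(r_0+\frac{\ell a}2\Big)\le\Big(1-\frac\varepsilon2+o(1)\Big)p .
$$

By telescoping, there is eventually some $r\ge r_0$ with $q(r+a)/q(r)>4\delta$.

Draw $K=\lceil1/(2q(r))\rceil$ independent uniform sign vectors $v^1,\dots,v^K$, and define

$$
c_i(S)=M\max_{k\le K}\Big[\frac{1+v_i^k}2\,\min\Big\{1,\frac{(Y_{v^k}(S)-r)_+}a\Big\}\Big].
$$

For every draw, these costs lie in $[0,M]$ and are stable with coefficient $2M/(a\sqrt n)=\beta$.

Consider the event that one of the $Y_{v^k}(S)$ exceeds $r+a$ and all the others are at most $r$. For each fixed $S$, its probability is

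$$
Kq(r+a)(1-q(r))^{K-1}\ge\frac{q(r+a)}{4q(r)}>\delta .
$$

Hence, for some fixed choice of the vectors, it has probability more than $\delta$ over $S$. On this event $c(S)=M(1+v^k)/2$ for the exceptional index $k$, and

$$
\phi>\frac{M(r_0+a)}{2\sqrt n}=\frac{\epsilon_0}2\Big((1-\varepsilon)\rho+\frac1\rho\Big)\ge(1-\varepsilon)\,\Psi(\beta/4). \qquad\blacksquare
$$

Theorems 10 and 13 together prove (2). Theorems 12 and 13 give $\overline Q=(1+o(1))(\epsilon_0+\beta p)$.

## 6 Conclusion

For $1\ll\ln(1/\delta)\ll n$, we have determined the optimal form of the bound of Cortes et al. (2009) wherever that bound is non-trivial. For $\beta\le2\beta_*$, the worst-case gap is asymptotic to the sampling term $M\sqrt{\ln(1/\delta)/(2n)}$ alone. If only the spread of the mean costs is bounded, the term $\beta\ln(1/\delta)$ must be added, with coefficient exactly one.

One constant remains open. For bounded costs, stability starts to affect the leading term at a value of $\beta$ between $2\beta_*$ and $4\beta_*$. Well beyond that value, and as long as $\beta\ln(1/\delta)=o(M)$, the coefficient of $\beta\ln(1/\delta)$ lies between $1/4$ and $1/2$. Extending Theorem 9 to all $\kappa<4$ would show that the lower bound in (2) is exact.
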